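# The Lifetime of a Local Minimum under a Smoothing that Preserves Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method of Lau and Kwong evolves a cost function by $u_t=\min\{0,\Delta u\}$. We ask how long it takes to remove a local minimum that is nearly global. We consider smooth, decaying functions of two variables whose lowest minima are nondegenerate, separated in position, and separated in value by gaps of a small order $\gamma$. We determine the removal time, prefactor included, with relative error $O(1/\log(1/\gamma))$. Its logarithm has order $\gamma^{-1}\log(1/\gamma)$, and the formula does not involve the barriers between the minima. For the associated iterative scheme we determine the logarithm of the removal time asymptotically, uniformly in the time step $h\le 1$. For fixed $h$ it has order $\gamma^{-2}$.

**Key words:** global optimization, lifetime, logarithmic potential, obstacle problem, smoothing method

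## 1. Introduction

A smoothing method deforms a cost function until local search is no longer trapped. Gaussian smoothing [13] is the standard example, but it displaces the global minimum; see [17] for a recent analysis. Lau and Kwong [9] avoided the displacement by using the equation

$$u_t=\min\{0,\Delta u\},\qquad u(0,\cdot)=f. \tag{1}$$

They proved that global minima are preserved, and tested the method on functions of one and two variables, notably series of Gaussian functions.

Less is known about the other minima. A later note [12] showed that (1) leaves certain cost functions unchanged. Akagi and Kimura [2] proved that, on bounded domains, solutions converge to the solution of an elliptic obstacle problem. To our knowledge, the question of *when* a given local minimum disappears has not been studied. This time decides how long the method must run.

We answer the question in the plane, under assumptions (A1)–(A3) below. In the simplest case the second lowest minimum lies $\gamma$ above the lowest one and $D$ below the value at infinity. Its lifetime $T$ then satisfies

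$$\log T\sim\frac D\gamma\log\frac1\gamma\qquad(\gamma\to0). \tag{2}$$

Theorem 3.6 gives an asymptotic formula for $T$ itself, for any fixed number of lower minima. It resembles the Eyring–Kramers formula for the escape of a diffusion from a well [3]. However, no saddle point enters it, and the lifetime grows faster than any exponential of $1/\gamma$. The plane is the critical case: under the same assumptions, $T=O(\log(1/\gamma))$ on the line and $T=\infty$ in higher dimensions (Remark 3.1).

For computation, Lau and Kwong derived the iteration

$$u_{k+1}=\min\{u_k,P_hu_k\},\qquad u_0=f, \tag{3}$$

where $P_h=e^{h\Delta}$ and $h$ is the time step. We show that (2) is then replaced, uniformly for $0<h\le1$, by

$$\log T_h\sim\frac D{\gamma^2}\Big(\sqrt{h\kappa}+\sqrt{h\kappa+\gamma\log(1/\gamma)}\Big)^2, \tag{4}$$

where $\kappa^2$ is the Hessian determinant at the global minimum.

Several ingredients come from other subjects. Irreversible diffusion is known to be related to obstacle problems [1,2]. Quasi-static limits of the Stefan problem were studied in [14], and small holes were replaced by logarithmic charges in [16]. Vanishing bubbles and frozen regions are known to become elliptical [7,11], and Long [10] recently proved sharp local results of this kind. Those results describe a contact region near its extinction. Our problem is global, since the lifetime depends on the interaction of all low wells with each other and with infinity.

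Section 2 explains the mechanism. Section 3 treats equation (1), and Section 4 treats the iteration (3). Three auxiliary results are proved in Appendix A.

## 2. Heat Diffusion with Small Sinks

This section is motivation and is not used in the proofs.

Regard $u$ as the temperature of a plate from which heat is withdrawn wherever $u$ would otherwise exceed $f$. After a long time, the relevant sinks are small regions around the lowest minima. A sink of strength $m$ has radius of order $\sqrt m$, so the temperature at unit distance is higher by about $\frac m2\log(1/m)$. A minimum at height $\gamma$ is therefore released when $m\approx2\gamma/\log(1/\gamma)$. The heat comes from distance $\sqrt t$, which gives $m\log\sqrt t\approx D$. Together these relations suggest (2).

To find $T$ rather than its logarithm, one must know $m$ with error $o(m^2)$. At this precision the dying minimum matters. It disappears when its own sink slides away from it, and at that moment the sink can still have strength of order $m^2$.

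## 3. Theoretical Study

### 3.1. PROBLEM FORMULATION

Let $u$ be the viscosity solution of (1). We call $x$ a **contact point** at time $t$ if $u(t,x)=f(x)$.

DEFINITION 3.1. The **lifetime** of a point $z$ is $T(z)=\sup\{t:u(t,z)=f(z)\}$. We also put
$$T^\circ(z)=\sup\{t:u(t,\cdot)=f\text{ in a neighbourhood of }z\}\le T(z).$$

Fix $K\ge1$ and an integer $N\ge1$. Our assumptions are the following.

- **(A1)** $f\in C^4(\mathbb R^2)$, $\min f\le-1/K$, and $\|\nabla^jf(x)\|\le K(1+|x|)^{-4}$ for $0\le j\le4$.
- **(A2)** The points $z=x_0,x_1,\dots,x_N$ are local minima of $f$. They satisfy $|x_i|\le K$, $|x_i-x_j|\ge1/K$ for $i\ne j$, and $H_i:=\nabla^2f(x_i)\ge I/K$.
- **(A3)** With $\gamma=f(z)-\min f>0$, the gaps $\gamma_i=f(z)-f(x_i)$, $1\le i\le N$, are at least $\gamma/K$. Every other local minimum has value at least $f(z)+\gamma/K$.

For example, take a series of Gaussian functions with exactly $N+1$ global minima, all nondegenerate and of negative value. The assumptions hold after any small change of its coefficients that puts $z$ above the other $N$ by comparable amounts.

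We write
$$D=-f(z),\quad d_i=|z-x_i|,\quad \sigma_i=\tfrac12\operatorname{tr}H_i^{-1},\quad \Lambda=\log(1/\gamma),\quad \epsilon=\gamma/\Lambda .$$
Unless stated otherwise, positive constants $c,C$ depend only on $K,N$, and all error terms are uniform in $f$.

For small $\gamma$, each component of $\{f<f(z)+\gamma/K\}$ is bounded and contains a local minimum, hence some $x_i$. Taylor's formula gives

$$\{f<f(z)+\gamma/K\}\subset\bigcup_{i=0}^NB(x_i,C\sqrt\gamma). \tag{5}$$

### 3.2. REDUCTION TO POTENTIAL THEORY

The potential of a measure $\nu\ge0$ is $U^\nu(x)=\int\log|x-y|\,d\nu(y)$. If $\nu$ has mass $M$ and density at most $C$, splitting the integral at $|x-y|=\sqrt M$ gives

$$U^\nu\ge-\tfrac M2\log(1/M)-CM. \tag{6}$$

Lemma 3.2, Proposition 3.3 and Lemma 3.5 are proved in Appendix A. The first collects basic properties of (1).

LEMMA 3.2 (Obstacle form). *Assume (A1) and put $\mu_t=(\Delta f)_+\mathbf 1_{\{u(t,\cdot)=f\}}$.*

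(i) *The function $u$ is nonincreasing in $t$, is $C^1$ in $x$, and satisfies $\min f\le u\le f$. It is subcaloric. On $\{u<f\}$ it is caloric and $\Delta u<0$.*

(ii) *For $t>0$ we have $|u_t|\le C/t$, $\|\Delta u(t,\cdot)-\mu_t\|_\infty\le C/t$, and*
$$u(t,\cdot)=P_tf-\int_0^tP_{t-s}\mu_s\,ds. \tag{7}$$

(iii) *If $t\ge T^\circ(z)$ and $\Delta f\ge c_0>0$ near $\overline B(z,\delta)$, then $\max_{\overline B(z,\delta)}(f-u(t,\cdot))\ge c_0\delta^2/4$.*

By (i), a local minimum of $u(t,\cdot)$ is a contact point, and hence a local minimum of $f$. Thus $z$ is a local minimum before $T^\circ(z)$ and is not one after $T(z)$. It cannot survive by moving.

Let $C_E$ be Euler's constant and put $R(t)=2e^{-C_E/2}\sqrt t$.

PROPOSITION 3.3 (Large-time potential). *Assume (A1). There is $A=A(K)\ge K+1$ with the following property. Let $\nu=(2\pi)^{-1}\mu_t\mathbf 1_{B(0,A)}\,dx$, and let $M$ be its mass. As $t\to\infty$, there are numbers $\lambda_t$ such that*
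$$u(t,x)=\lambda_t+U^\nu(x)+O(t^{-1/12})\qquad(|x|\le t^{1/6}), \tag{8}$$
$$\lambda_t=-M\log R(t)+O(\log^{-2}t),\qquad \lambda_t=\min f+o(1). \tag{9}$$
*In particular $M\sim2|\min f|/\log t$.*

This already gives an upper bound that requires no nondegeneracy.

COROLLARY 3.4. *Assume (A1). If $|x|\le K$ and $f(x)\ge\min f+\gamma$, then $\log T(x)\le(1+o(1))|\min f|\,\Lambda/\gamma$ as $\gamma\to0$.*

*Proof.* Apply (8) at $x$, where $U^\nu\le CM$, and at a global minimum, where (6) holds. Subtraction gives
$$u(t,x)-\min f\le(|\min f|+o(1))\frac{\log\log t}{\log t}.$$
For fixed $\theta>1$ and $\log t=\theta|\min f|\Lambda/\gamma$, this is eventually less than $\gamma$. □

Next we describe a single well. The error $m^2$ is essential; discarding the cubic Taylor term would give only $m^{3/2}$.

LEMMA 3.5 (One well). *Let $r>0$ be sufficiently small in terms of $K$. Let $Q\in C^4(\overline B(0,r))$ satisfy $\nabla Q(0)=0$ and $H:=\nabla^2Q(0)\ge I/(2K)$, with derivatives of orders $2,3,4$ bounded by $2K$. Put*
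$$\sigma=\tfrac12\operatorname{tr}H^{-1},\qquad \phi(m)=\frac m2\log\frac e{\sigma m},\qquad\phi(0)=0 .$$
*Let $\nu\ge0$ have bounded density, support in $\overline B(0,r)$, and mass $m=\sigma s^2$, where $s\ge0$ is sufficiently small. Suppose that, for some $\eta\ge0$,*
$$U^\nu\le Q+\eta\ \text{ on }\overline B(0,r),\qquad U^\nu\ge Q-\eta\ \text{ on }\operatorname{supp}\nu.$$
*Then, with constants depending on $K,r$:*

(a) *$Q(0)+\phi(m)\ge-C(m^2+\eta)$. If $U^\nu\ge Q-\eta$ at some point, in particular if $m>0$, then $Q(0)+\phi(m)=O(m^2+\eta)$.*

(b) *$U^\nu(x)=m\log|x|+O(m^2+\eta)$ for $|x|\ge r$.*

(c) *For $|x|\le r$,*
$$Q-U^\nu\le C(s^4+\eta)\quad\text{if }|Hx|<s,$$
$$Q-U^\nu\ge c(|Hx|-s)^2-C(|x|^3+\eta)\quad\text{if }|Hx|\ge s.$$

We fix such an $r\le1/4$, depending only on $K$. We take it so small that the discs $B(x_i,4r)$ are disjoint and $\nabla^2f\ge I/(2K)$ on them.

### 3.3. MAIN RESULT

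The lifetime is expressed through charges $a_1,\dots,a_N$ that solve

$$F_i(a):=\frac{a_i}2\log\frac{e\,d_i^2}{\sigma_ia_i}+\sum_{1\le j\le N,\ j\ne i}a_j\log\frac{d_j}{|x_i-x_j|}=\gamma_i,\qquad1\le i\le N. \tag{10}$$

Put $\ell=\log(1/\epsilon)\sim\Lambda$. On the box $[\epsilon/K,3\epsilon]^N$ we have
$$F(a)=\tfrac\ell2a+G(a),\qquad G=O(\epsilon),\qquad\nabla G=O(1).$$
For small $\gamma$, the map $a\mapsto\frac2\ell\big((\gamma_i)_i-G(a)\big)$ is therefore a contraction of the box into itself. So (10) has exactly one solution there, and $a_i\sim2\gamma_i/\Lambda$. Define
$$S=\sum_{i=1}^Na_i,\qquad E=\sum_{i=1}^N\frac{a_i}S\,\frac{z-x_i}{d_i^2}.$$

THEOREM 3.6 (Lifetime). *Assume (A1)–(A3). As $\gamma\to0$, both $T(z)$ and $T^\circ(z)$ equal*

$$\frac{e^{C_E}}4\Big(\prod_{i=1}^Nd_i^{\,2a_i/S}\Big)\exp\Big(\frac{2D}S-(4N+2)D\sigma_0|E|^2\Big)\Big(1+O\Big(\frac1{\log(1/\gamma)}\Big)\Big). \tag{11}$$

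*In particular,*
$$\log T(z)\sim\frac{D\log(1/\gamma)}{\gamma_1+\dots+\gamma_N}.$$
*For $t>T(z)$, every local minimum of $u(t,\cdot)$ in $|x|\le K$ is one of $x_1,\dots,x_N$.*

*Proof.* We abbreviate $T=T(z)$ and $T^\circ=T^\circ(z)$. Both are finite by Corollary 3.4. Define $t_1$ by $\log t_1=\sqrt\Lambda/\gamma$, and first consider any $t\ge\max\{t_1,T^\circ\}$. In Proposition 3.3 we then have $M\asymp1/\log t=o(\gamma)$. The error in (8) is at most $\eta:=M^4$.

*Step 1: the wells.* On $B(0,A)$ we have $u\le\lambda_t+CM=f(z)+o(1)$. Hence the contact points in $B(x_i,4r)$ lie in $B(x_i,r/2)$. For $0\le i\le N$, let $\nu_i$ be the restriction of $\nu$ to $B(x_i,4r)$, let $m_i$ be its mass, and put
$$Q_i=f-\lambda_t-U^{\nu-\nu_i}.$$
The last potential is $O(M)$ in $C^4(B(x_i,2r))$. So $Q_i$ has a critical point $y_i=x_i+O(M)$, with Hessian $H_i+O(M)$ and value $Q_i(x_i)+O(M^2)$.

By (8), $Q_i-U^{\nu_i}$ differs from $f-u$ by at most $\eta$. Lemma 3.5 therefore applies with centre $y_i$. Write $\phi_i$ for $\phi$ with $\sigma=\sigma_i$. Part (a) gives

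$$f(x_i)+\phi_i(m_i)-U^{\nu-\nu_i}(x_i)\ge\lambda_t-CM^2. \tag{12}$$

Equality holds up to $O(M^2)$ if $B(x_i,4r)$ contains a contact point.

*Step 2: the charge at $z$.* Put $p=\nabla U^{\nu-\nu_0}(z)=O(M)$. Let $s$ be the parameter of Lemma 3.5 for $\nu_0$, so that $m_0=(\sigma_0+O(M))s^2$. Since $\nabla Q_0(z)=-p$,
$$s':=|\nabla^2Q_0(y_0)(z-y_0)|=|p|+O(M^2).$$

If $s>s'$, a disc of radius $c(s-s')$ about $z$ lies in the ellipse of part (c). The first inequality of (c) and Lemma 3.2(iii) give $s-s'\le C(s^2+M^2)$. As $s=o(1)$, in all cases $s\le|p|+CM^2$ and $m_0=O(M^2)$.

If $z$ is a contact point, the second inequality of (c) also gives $(s'-s)_+^2\le CM^3$. In that case

$$m_0=\sigma_0|p|^2+O(M^{5/2}). \tag{13}$$

*Step 3: localization.* By Step 2 and (12) with $i=0$, we have $\lambda_t\le f(z)+CM$. Every contact point in $B(0,A)$ therefore satisfies
$$f\le f(z)+CM<f(z)+\gamma/K.$$
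By (5), $\nu=\sum_{i=0}^N\nu_i$.

If $i\ge1$ and $m_i>0$, then $m_i\le\gamma$, and equality in (12) yields
$$m_i\Lambda/3\le\phi_i(m_i)\le\gamma_i+CM\le2\gamma.$$
Thus $M\le C\epsilon$, and $\log t\ge c/\epsilon>\log t_1$. Taking $t=\max\{t_1,T^\circ\}$ shows that $T^\circ>t_1$. Steps 1–3 are consequently valid for all $t\ge T^\circ$. The last assertion of the theorem follows from (A3) and the bound on contact points.

*Step 4: the other charges.* Now let $t=T^\circ$ or $t=T$. Then $z$ is a contact point, so (13) holds and $\lambda_t=f(z)+O(M)$. For $i\ge1$, (12) gives $\phi_i(m_i)\ge\gamma_i-CM>0$. Hence $m_i>0$ and $\phi_i(m_i)=\gamma_i+O(\epsilon)$. It follows that $m_i\sim2\gamma_i/\Lambda$. In particular $m=(m_1,\dots,m_N)$ lies in our box, and $M\asymp\epsilon$.

By Lemma 3.5(b), $U^{\nu_j}=m_j\log|x-x_j|+O(\epsilon^2)$ on $B(x_i,r)$ for $i\ne j$. The error is harmonic, so its gradient at $x_i$ is also $O(\epsilon^2)$. Equality in (12) for $i=0$ now reads

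$$\lambda_t=-D+\phi_0(m_0)-\sum_{j=1}^Nm_j\log d_j+O(\epsilon^2). \tag{14}$$

Since $m_0/\epsilon^2$ is bounded, $\phi_0(m_0)=\ell m_0+O(\epsilon^2)$. Substituting (14) into the other equalities gives
$$F_i(m)=\gamma_i+\ell m_0+O(\epsilon^2).$$
Subtracting (10), we obtain
$$\tfrac\ell2(m_i-a_i)+O(|m-a|)=\ell m_0+O(\epsilon^2).$$
This gives first $|m-a|=O(\epsilon^2)$, and then $m_i=a_i+2m_0+O(\epsilon^2/\ell)$. Therefore
$$M=S+(2N+1)m_0+O(\epsilon^2/\ell),\qquad p=SE+O(\epsilon^2).$$
Together with (13), these relations imply
$$\frac1M=\frac1S-(2N+1)\sigma_0|E|^2+O(1/\ell).$$

Finally, (9) and (14) give
$$\log R(t)=\frac DM+\sum_{j=1}^N\frac{a_j}S\log d_j+O(\epsilon\ell).$$
Since $t=e^{C_E}R(t)^2/4$, formula (11) follows. □

### 3.4. AN EXAMPLE

Let $N=1$ and $d=d_1$. With $\omega=2\gamma/a_1>1$, the theorem becomes
$$T(z)\sim\frac{e^{C_E}d^2}4\exp\Big(\frac{D\omega}\gamma-\frac{6D\sigma_0}{d^2}\Big),\qquad \omega-\log\omega=\log\frac{e\,d^2}{2\sigma_1\gamma}.$$
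This shows that Corollary 3.4 is sharp. If all local minima of $f$ lie in $|x|\le K$, then $T(z)$ is asymptotically the time at which the smoothed function becomes unimodal.

Consider $f(x)=-e^{-|x|^2}-0.99\,e^{-|x-y|^2}$ with $|y|=4$. Here $\omega\approx10.75$, and the main term is about $10^{463}$. This number is an evaluation of the asymptotic formula, not a certified bound at that value of $\gamma$.

*Remark 3.1.* Lemma 3.2(i) and its proof hold in every dimension. Impose (A1)–(A3) in $\mathbb R^n$, with $\gamma$ small.

Let $n=1$, say with $x_1<z$. Let $w$ solve the heat equation on $[x_1,z]$ with initial and boundary values $f$. Then $u\le w$. While $z$ is a contact point, $u_x(t,z)=0$, and so $w_x(t,z)\le0$. But $w_x(t,z)=\gamma_1/d_1+O(e^{-\pi^2t/d_1^2})$ for $t\ge1$. Hence $T(z)\le(d_1/\pi)^2\Lambda+C$.

Let $n\ge3$, and let $\rho=C\sqrt\gamma$ be the radius in (5). The function
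$$w=f(z)+\gamma/K-2\gamma\sum_{i=0}^N(\rho/|x-x_i|)^{n-2}$$
lies below $f$ and exceeds $f(z)$ on each $\partial B(x_i,r)$. Replace it by $\max\{w,f(x_i)\}$ in $B(x_i,r)$. The result is a bounded subharmonic minorant of $f$ that equals $f$ at $z$. It is a stationary subsolution of (1), so $T(z)=\infty$.

## 4. The Iterative Scheme

For the iteration (3), define $T_h(z)=h\sup\{k:u_k(z)=f(z)\}$. Put
$$\kappa_i=\sqrt{\det H_i},\qquad \psi_i(m)=\tfrac\Lambda2m+\sqrt{2h\kappa_im},\qquad S_h=\sum_{i=1}^N\psi_i^{-1}(\gamma_i).$$
Note that $S_h\asymp\gamma/(\Lambda+h/\gamma)=o(\gamma)$.

THEOREM 4.1. *Assume (A1)–(A3). As $\gamma\to0$, uniformly for $0<h\le1$,*
$$\log T_h(z)=(1+o(1))\,\frac{2D}{S_h}. \tag{15}$$

### 4.1. DERIVATIONS

Put $v_k=P_hu_k$ and $\mu_k=(v_k-f)_+/h$. Both are nonincreasing in $k$, and
$$u_{k+1}=\min\{f,v_k\}=v_k-h\mu_k.$$
Moreover $v_k\ge\min f$ and $\mu_k\le\mu_0\le C(1+|x|)^{-4}$. By induction,

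$$v_k=P_{(k+1)h}f-h\sum_{j=1}^kP_{jh}\mu_{k-j}. \tag{16}$$

Let $M_k=(2\pi)^{-1}\int\mu_k$ and $J=\lceil1/h\rceil$. For $k\ge J$ write
$$v_k=Y_k-Z_k,\qquad Z_k=h\sum_{j=1}^JP_{jh}\mu_{k-j}\ge0 .$$
If $0\le\mu\le C$ has a small integral $2\pi m$, then

$$h\sum_{j=1}^JP_{jh}\mu\le\int_0^2\min\Big\{C,\frac m{2s}\Big\}ds\le\frac m2\log\frac1m+Cm. \tag{17}$$

LEMMA 4.2. *As $t=kh\to\infty$, uniformly for $0<h\le1$,*
$$\|\nabla Y_k\|_\infty\le C/\log t,\qquad Y_k(0)=\min f+o(1),\qquad M_k\log t=2|\min f|+o(1).$$

*Proof.* The mass of $\mu_k$ outside $B(0,\log t)$ is $O(\log^{-2}t)$. In (16), use $\mu_{k-j}\ge\mu_k$ and keep only the terms with $jh\ge\log^3t$. This gives
$$\min f\le v_k(0)\le o(1)-(\tfrac12-o(1))M_k\log t,$$
which is the upper bound for $M_k$. Splitting the next sum at $j=k/2$, we get
$$|\nabla Y_k|\le Ct^{-3/2}+Ch\sum_{J<j\le k}M_{k-j}(jh)^{-3/2}\le C/\log t.$$

By (17), $Z_k=o(1)$. Thus $v_k=Y_k(0)+o(1)$ on fixed discs. Since $v_k\ge\min f$ and $\int(v_k-f)_+=2\pi hM_k\to0$, we must have $Y_k(0)=\min f+o(1)$.

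For the lower bound on $M_k$ we double the time, following an argument of Dvoretzky and Erdős [6]:
$$|\min f|+o(1)=-Y_{2k}(0)\le\frac Ct+\sum_{J<j\le k}\frac{M_k}{2j}+\frac1{2k}\sum_{j<k}M_j\le\tfrac12M_k\log t+o(1).$$
The last average tends to zero by the upper bound already proved. □

*Proof of Theorem 4.1.* Take any sequence of data $(f,h)$ with $\gamma\to0$. Fix $\theta\in(1/2,2)$, $\theta\ne1$, and put $\log t_*=2\theta D/S_h$. It suffices to show that eventually $T_h\le2t_*$ if $\theta>1$, and $T_h\ge t_*$ if $\theta<1$.

The sequence $M_k$ is bounded and monotone. Hence some multiple $k$ of $J$ with $kh\in[t_*,2t_*]$ satisfies $M_{k-J}-M_k\le C/t_*$. Fix this $k$. Lemma 4.2 gives
$$M_k=(1/\theta+o(1))S_h.$$
By (17), replacing every $\mu_{k-j}$ by $\mu_k$ changes $Z_k$ by $O(S_h)$.

Put $\lambda=Y_k(z)=\min f+o(1)$. We have $v_k\le\lambda+CS_h|x-z|$. For a sufficiently large fixed $A$, it follows that $\mu_k=0$ on $A\le|x|\le c/S_h$. Its mass outside $B(0,A)$ is thus $O(S_h^2)$. Within $B(x_i,4r)$ it vanishes outside $B(x_i,r/2)$.

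Let $\mu^i$ be the restriction of $\mu_k$ to $B(x_i,4r)$, with integral $2\pi m_i$, and put $Z^i=h\sum_{j=1}^JP_{jh}\mu^i$. Mass at distance at least $r/2$ contributes $O(S_h)$ to such a sum. Using (17) and $m_i=o(\gamma)$, we obtain on $B(x_i,2r)$

$$v_k=\lambda-Z^i+O(S_h),\qquad Z^i\le\tfrac\Lambda2m_i+o(\gamma). \tag{18}$$

By Taylor's formula, as $\xi\to0$,

$$\int_{B(x_i,2r)}(f(x_i)+\xi-f)_+\,dx=\Big(\frac\pi{\kappa_i}+o(1)\Big)\xi_+^2. \tag{19}$$

We set $\gamma_0=0$. From the form of $\psi_i$, changing $\gamma_i$ by $o(\gamma)$ changes $\psi_i^{-1}(\gamma_i)$ by $o(S_h)$.

*Part I: $\theta>1$.* Suppose that $v_k(z)\ge f(z)$ along a subsequence. Then $\lambda\ge f(z)$. Since $2\pi hm_i=\int_{B(x_i,2r)}(v_k-f)_+$, (18) and (19) give $\psi_i(m_i)\ge\gamma_i-o(\gamma)$. Hence $M_k\ge(1-o(1))S_h$, a contradiction. So $u_{k+1}(z)<f(z)$, and $T_h\le2t_*$.

*Part II: $\theta<1$.* Suppose that $\lambda\le f(z)+o(\gamma)$ along a subsequence. By (5), the part of $\mu_k$ in $B(0,A)$ is then carried by the discs $B(x_i,C\sqrt\gamma)$. On the $i$th of these,
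$$Z^i\ge m_i\sum_{j=1}^J\frac{e^{-C\gamma/(jh)}}{2j}\ge\frac{m_i}2\big(\Lambda-\log(1+h/\gamma)-C\big)\ge\tfrac\Lambda2m_i-o(\gamma).$$
The last step uses $m_i\le C\gamma/(\Lambda+h/\gamma)$. Now (18) and (19) give $\psi_i(m_i)\le\gamma_i+o(\gamma)$ for $0\le i\le N$. Hence $M_k\le(1+o(1))S_h$, again a contradiction.

Consequently there is $\alpha\in(0,1)$ such that eventually $\lambda\ge f(z)+2\alpha\gamma$. It remains to show that $u_{k+1}(z)=f(z)$.

If $h\ge\sqrt\gamma$, then $S_h\le C\gamma^{3/2}$, and (18) gives $v_k(z)=\lambda-o(\gamma)>f(z)$.

If $h<\sqrt\gamma$, put
$$\widetilde w(x)=f(z)+\alpha\epsilon\log(1+|x-z|^2/\gamma).$$
Let $w=\widetilde w$ on $B(z,2r)$ and $w=\min f$ elsewhere. Then $w\le f$ and $w\le f(z)+\alpha\gamma$. On the annulus $r\le|x-z|\le2r$ we have $v_k=\lambda+O(S_h)$. Therefore $w\le u_{k+1}$ outside $B(z,r)$.

The function $\widetilde w$ is subharmonic, and $\Delta\widetilde w\ge4\alpha\epsilon\gamma$ on $B(z,2r)$. Hence on $B(z,r)$
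$$P_hw-w\ge\alpha\epsilon\gamma h-Ce^{-c/h}>0,$$
because $\epsilon\gamma h\ge h^7$ and $h\to0$. Induction on $j$ gives $u_j\ge w$ for $j\le k+1$. Indeed, inside $B(z,r)$ this follows from (3), and outside it follows from $u_j\ge u_{k+1}$. Thus $u_{k+1}(z)=f(z)$, and $T_h\ge t_*$. □

### 4.2. DISCUSSION

For $N=1$, solving the quadratic equation $\psi_1(m)=\gamma$ for $\sqrt m$ turns (15) into (4).

For every $N$, Theorems 3.6 and 4.1 show that $\log T_h\sim\log T$ if and only if $h=o(\gamma\log(1/\gamma))$. For a fixed step,
$$\log T_h(z)\sim\frac{4Dh}{\sum_{i=1}^N\gamma_i^2/\sqrt{\det H_i}}.$$
The number of iterations is $T_h/h$. For nearly tied minima, halving a fixed step therefore *reduces* that number, to its square root on the logarithmic scale.

## 5. Conclusion

Under (A1)–(A3) we have determined the lifetime of a nearly global minimum for equation (1) up to a factor tending to one. It depends only on the positions, depths and Hessians of that minimum and the lower ones. For the iteration (3) we have determined the logarithm of the lifetime for all steps $h\le1$.

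These asymptotic formulas do not cover degenerate minima or costs that grow at infinity. Nor do they cover the polynomial approximation of (3) used in the experiments of [9], which does not preserve global minima exactly.

## Appendix A. Proofs of the Auxiliary Results

### A.1. PROOF OF LEMMA 3.2

We use the standard penalization of the obstacle problem [8]. Let $v^\delta$ solve
$$v_t=\Delta v-\delta^{-1}(v-f)_+,\qquad v(0,\cdot)=f.$$
Comparison gives $\min f\le v^\delta\le f+\delta\|\Delta f\|_\infty$, so the penalty term is bounded uniformly in $\delta$. By parabolic $L^p$ estimates, a subsequence converges locally uniformly to a function $v\le f$ that belongs to $W^{2,1}_{p,\mathrm{loc}}$ for all $p<\infty$. This function is subcaloric, and it is caloric on $\{v<f\}$. Almost everywhere on $\{v=f\}$ its derivatives agree with those of $f$. Thus
$$v_t-\Delta v=-(\Delta f)_+\mathbf 1_{\{v=f\}},$$
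and Duhamel's formula (7) holds for $v$.

For $\tau>0$ put $w(t,x)=v(t+\tau,x)-v(t,x)$. Each of $w$ and $-w$ is subcaloric where it is positive. Since $w(0,\cdot)\le0$, the maximum principle gives
$$0\le-w(t,\cdot)\le P_t\big(f-v(\tau,\cdot)\big).$$
By (7), $\|f-v(\tau,\cdot)\|_1\le2\tau\|\Delta f\|_1$. Hence $0\le-v_t\le C/t$. This proves the bound on $\Delta v-\mu_t$ for almost every $t$. It extends to every $t$ because $\mu_s\downarrow\mu_t$ as $s\uparrow t$.

We next identify $v$ with $u$. Being subcaloric and nonincreasing, $v$ is a viscosity subsolution of (1). It is a supersolution on $\{v<f\}$. At a contact point $(t,x)$ we have $v(s,x)=f(x)$ for all $s\le t$. A test function touching from below there has nonnegative time derivative, so $v$ is a supersolution there too. Bounded solutions with bounded Lipschitz data are unique [9, Proposition 3.3]. Hence $v=u$.

On $\{u<f\}$ the function $u_t\le0$ is caloric. If it vanished at $(t,x)$, the strong maximum principle would give $u_t(s,x)=0$ for $T(x)<s\le t$. This contradicts $u(t,x)<f(x)$. So $\Delta u=u_t<0$ there.

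For (iii) we use Caffarelli's nondegeneracy argument [4]. Let $t'>t$, and choose $y$ near $z$ with $u(t',y)<f(y)$. The function $f-u(t',\cdot)-c_0|\cdot-y|^2/4$ is subharmonic on the noncontact part of $B(y,\delta)$. It is positive at $y$ and nonpositive at contact points. It is therefore positive somewhere on $\partial B(y,\delta)$. Let $y\to z$ and $t'\downarrow t$. □

### A.2. PROOF OF PROPOSITION 3.3

Put $\Phi(t,\rho)=\int_0^t(2s)^{-1}e^{-\rho^2/4s}ds$. The classical expansion of the exponential integral [5] gives

$$0\le\Phi(t,\rho)-\log\frac{R(t)}\rho\le\frac{\rho^2}{8t}. \tag{20}$$

Set $r_1=t^{1/12}$, $r_2=t^{1/6}$, $\tau=t^{1/2}$, $\eta=t^{-1/12}$ and $R=R(t)$. For the moment define $\nu$ and $M$ using $B(0,r_2)$ in place of $B(0,A)$.

*Part I: the representation.* At the fixed time $t$,
$$u=P_\tau u-\int_0^\tau P_s\Delta u\,ds.$$
Here $|\nabla P_\tau u|\le C\tau^{-1/2}$ and $\Delta u=2\pi\nu+O(t^{-1}+r_2^{-4})$. By (20), on $|x|\le r_2$ the function $u-U^\nu$ is constant up to
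$$O\big(r_2\tau^{-1/2}+\tau/t+\tau r_2^{-4}+r_2^2/\tau\big)=O(\eta).$$
This is (8). In (7) we have $\mu_s\ge\mu_t$ and $P_tf=O(1/t)$. So (20) also gives $u\le U^\nu-M\log R+C/t$, and

$$\lambda_t\le-M\log R+C\eta. \tag{21}$$

*Part II: the support.* At the origin, $\min f\le-M\log(R/r_2)+C\eta$. Hence $M\le C/\log t$. By (6) and (8) at a global minimum, $\lambda_t\le\min f+o(1)$. The decay of $\Delta f$ gives $U^\nu(0)\le M\log\log t+o(1)=o(1)$, so the reverse inequality holds as well.

Now (21) gives $M\log R\le|\min f|+o(1)$. Since $\log r_2/\log R\to1/3$, on $B(0,r_2)$ we have
$$u\le\lambda_t+M\log(2r_2)+C\eta\le\tfrac23\min f+o(1).$$
By (A1), all contact points in $B(0,r_2)$ lie in a fixed disc $B(0,A)$. The two definitions of $\nu$ thus agree, and

$$u(t,x)=\lambda_t+M\log|x|+O(\eta)\qquad(r_1\le|x|\le r_2). \tag{22}$$

*Part III: the converse of (21).* Put $L=\log(R/r_1)$ and, for $0<s\le t$,
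$$g(s)=\frac1L+\frac2{L^2}\Big(\sqrt{t/s}-1\Big),\qquad \Psi(s,x)=\int_0^sg(s')\,\frac{e^{-|x|^2/4(s-s')}}{2(s-s')}\,ds'.$$
The function $\Psi$ is nonnegative, and it is bounded and caloric on $|x|\ge r_1$.

Define $s_0=O(r_1^2)$ by $R(s_0)=er_1$. For $s\in[s_0,t]$ put $y=\frac12\log(t/s)\in[0,L-1]$. Since $2(e^y-1)\ge y(1+y)$ and $1+y\ge L/(L-y)$, we have $g(s)\ge1/(L-y)$. As $g$ is decreasing, (20) gives
$$\Psi(s,x)\ge g(s)\Phi(s,r_1)\ge1\qquad(|x|=r_1).$$

Let $\beta=-\min_{|x|=r_1}u(t,x)>0$. On $|x|\ge r_1$, $0\le s\le t-s_0$, consider
$$w(s,x)=-\beta\Psi(s+s_0,x)-Kr_1^{-4}.$$
We have $w\le f$ throughout, and $w\le u$ on the parabolic boundary by the monotonicity of $u$. Wherever $u<w$, the function $u$ is caloric. The maximum principle gives $w\le u$. Since $|u_t|\le C/t$, it follows that $u(t,\cdot)\ge-\beta\Psi(t,\cdot)-C\eta$.

The integral $\int_0^1(s^{-1/2}-1)(1-s)^{-1}ds$ is finite. Hence, on $|x|=r_2$,
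$$\Psi(t,x)\le\frac{\Phi(t,r_2)}L+\frac C{L^2}\le1-\frac{\log(r_2/r_1)}L+\frac C{L^2}.$$
On the same circle, (22) gives $u=-\beta+M\log(r_2/r_1)+O(\eta)$. As $\log(r_2/r_1)\asymp L$, we conclude that $\beta\le ML+O(L^{-2})$. Finally $\beta=-\lambda_t-M\log r_1+O(\eta)$, so $\lambda_t\ge-M\log R-O(L^{-2})$. □

### A.3. PROOF OF LEMMA 3.5

If $m=0$, the assertions follow from $Q\ge Q(0)+c|x|^2$. Let $m>0$. We correct the classical elliptical equilibrium potential for the cubic term of $Q$, and then argue as in the domination principle [15].

Write $Q-Q(0)=q+g+O(|x|^4)$, with $q$ quadratic and $g$ cubic. Rotate the axes so that $H^{-1}=\operatorname{diag}(\sigma+\tau,\sigma-\tau)$. Identify $\mathbb R^2$ with $\mathbb C$ and put
$$x=s(\sigma\zeta+\tau/\zeta),\qquad\zeta=\rho e^{i\theta}.$$
Choose $\rho_0<1$, depending only on $K$, with $\sigma\rho_0^2-|\tau|\ge c$. For $\rho\ge\rho_0$ this map is conformal and injective, and $|x|\asymp s\rho$. The circle $\rho=1$ corresponds to the boundary of the ellipse $\mathcal E=\{|Hx|\le s\}$.

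Consider the harmonic function
$$V=s^2\Big(\sigma\log\rho+\frac\sigma2+\frac\tau{2\rho^2}\cos2\theta\Big).$$
Direct computation gives $q-V=s^2\big(G_+(\rho)\cos^2\theta+G_-(\rho)\sin^2\theta\big)$, where
$$G_\pm(1)=0,\qquad G_\pm'(\rho)=\frac\sigma{\sigma\pm\tau}\Big(\sigma\mp\frac\tau{\rho^2}\Big)\Big(\rho-\frac1\rho\Big).$$
Hence $q-V\ge cs^2(\rho-1)^2$ for $\rho\ge\rho_0$.

Since $g$ is an odd cubic, it agrees on $\rho=1$ with a harmonic function $\tilde g=s^3\operatorname{Re}(\beta_1\zeta^{-1}+\beta_3\zeta^{-3})$, where $|\beta_j|\le C$. There is no constant term. For $\rho\ge\rho_0$,

$$(q+g)-(V+\tilde g)\ge cs^2(\rho-1)^2-Cs^3\rho^2|\rho-1|. \tag{23}$$

Define
$$W=\begin{cases}V+\tilde g,&\rho\ge1,\\ \max\{q+g,\ V+\tilde g\},&\rho_0\le\rho\le1,\\ q+g,&\text{inside the curve }\rho=\rho_0.\end{cases}$$
For small $s$, the polynomial $q+g$ is subharmonic on $\mathcal E$, and (23) shows that $W=q+g$ near $\rho=\rho_0$. Near $\rho=1$, the function $W$ dominates the harmonic function $V+\tilde g$, with equality on that curve. Thus $W$ is continuous and subharmonic in the plane.

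For $\rho\le2$, the right side of (23) is at least $-Cs^4$. For $\rho\ge2$ it is at least $c|x|^2-C|x|^3$, which absorbs the quartic remainder if $r$ is small. Therefore
$$W\le Q-Q(0)+Cs^4\quad\text{on }\overline B(0,r).$$
Also $\zeta=\frac x{s\sigma}\big(1+O(s^2/|x|^2)\big)$ for $|x|\ge r$, so there

$$W=m\log|x|+\phi(m)+O(s^4/|x|). \tag{24}$$

Put $Z=U^\nu-Q(0)-W$. This function is continuous and bounded, and it extends harmonically to infinity. It is superharmonic off $\operatorname{supp}\nu$ and at least $-Cs^4-\eta$ on $\operatorname{supp}\nu$. It is subharmonic off $\mathcal E$ and at most $Cs^4+\eta$ on $\partial\mathcal E$. The minimum and maximum principles give
$$Z\ge-Cs^4-\eta\ \text{ everywhere},\qquad Z\le Cs^4+\eta\ \text{ outside }\mathcal E.$$

Since $Z(\infty)=-Q(0)-\phi(m)$, this proves (a), and (24) then gives (b). For (c), write $Q-U^\nu=Q-Q(0)-W-Z$. On $\mathcal E$ we have $W\ge q+g$, which gives the first inequality. Outside $\mathcal E$ the expression is at least $q-V-C(|x|^3+\eta)$, and $|Hx|-s\le Cs(\rho-1)$. This gives the second. □
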